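# Smoothed explanations are averages at every depth, but the probabilities can be negative

Claude

*Autonomous unpublished manuscript*

## Abstract

Replacing relu by softplus, known as $\beta$-smoothing, is a cheap defence against manipulated explanations. For a single neuron it amounts to averaging the explanation over noise. We ask what, if anything, is being averaged in a deep network. We show that for every feed-forward relu network, $\beta$-smoothing is *exactly* a convolution over the biases, and we give the kernel in closed form. The kernel is essentially unique, but it need not be positive. For wide random networks it is a probability density up to a sharp threshold that does not depend on the depth. At the standard initialization scale, every exact representation has exponentially large total variation once width and input dimension are large. With one hidden layer, noise on the input alone suffices if and only if the weight vectors lie on a common ellipsoid.

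## 1 Introduction

Dombrowski et al. [1] showed that small changes to an image can steer its gradient explanation to a chosen target. As a remedy, they proposed computing the explanation with softplus in place of relu. Their Theorem 2 identifies this with SmoothGrad [2] for a single neuron, so that one backward pass replaces an average over infinitely many noisy inputs. For deeper networks they report only a visual similarity.

The obstacle is that expectations do not commute with the later non-linearities. It is therefore not clear that a smoothed deep network is an average of perturbed copies of the original under any fixed distribution. This matters for interpretation, since the smoothed gradient is presented as an explanation of the original model.

Our results are the following:

- We extend the one-neuron identity to arbitrary depth, width and weights. The perturbation acts on the biases, and the Fourier transform of its kernel is a product of Gamma functions.
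- We determine when the kernel is a probability density. In layered networks, it is necessary that the outgoing weights of each neuron have $\ell_1$ norm at most one. For wide networks with a spectral bound this condition is asymptotically sufficient, at every depth. For every network, some layer-wise choice of $\beta$ makes the kernel positive.
- We characterize the one-hidden-layer networks for which $\beta$-smoothing is SmoothGrad. For large, standardly initialized networks with two or more hidden layers, we rule out all noise on inputs and biases, even noise tailored to the network.

### 1.1 Related work

The closest result is Theorem 2 of [1]. Wang et al. [3] prove robustness of SmoothGrad at any depth, but do not extend the identity with softplus. NoiseGrad [4] averages explanations over random parameters. Softplus networks and their gradients have exact descriptions as entropy-regularized games [5, 6]. The random policies in those games change with the input, whereas our kernel is the same for all inputs.

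In discrete choice theory, nested logit and network extreme value models represent nested log-sum-exp functions as expected maxima [7, 9]. Ratios of Gamma functions occur there too [8]. These models cover a chain of neurons with weights in $(0,1]$. Their value functions are convex, while a general network adds up neurons with weights of both signs. We know of no earlier identity in that generality.

We borrow the Gaussian scale mixture form of the logistic law from [10], and the inductive positivity argument for polymer systems from [11, 12]. Ellipsoid fitting was studied in [13], and its sharp threshold was established in [14, 15, 16].

## 2 Smoothing as an average

Consider $N$ neurons, ordered so that each reads only earlier ones. For an input $x\in\mathbb R^d$, put $t=Ux+b\in\mathbb R^N$. The pre-activations $z(t)$ and the class score $f(t)$ are given by
$$
z=t+A\,\mathrm{relu}(z),\qquad f(t)=v\cdot \mathrm{relu}(z),
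$$
where $A$ is strictly lower triangular. This includes convolutions, average pooling and skip connections. The gradient explanation is
$$
h(x;b)=U^T(I-QA^T)^{-1}Qv,\tag{1}
$$
where $Q$ is the diagonal matrix of *gates* $\mathbf 1(z_j>0)$. It equals $U^T\nabla f(t)$ whenever no $z_j$ vanishes.

Let $\mathrm{sp}(z)=\log(1+e^z)$ and $\sigma=\mathrm{sp}'$. The *logistic* law has density $\sigma'$ and characteristic function $\pi\tau/\sinh(\pi\tau)$. We write $\tilde z,\tilde f,\tilde h$ for the network with $\mathrm{sp}$ in place of relu. Its gates are $\sigma(\tilde z_j)$.

Taking $\beta=1$ loses no generality. If neuron $j$ uses $\mathrm{sp}(\beta_jz)/\beta_j$, we multiply its pre-activation by $\beta_j$. This leaves the relu function unchanged and replaces
$$
A_{ij}\quad\text{by}\quad \beta_iA_{ij}/\beta_j.\tag{2}
$$
In particular, a common $\beta$ does not change $A$.

A finite signed measure $\mu$ on $\mathbb R^N$ of total mass one **reproduces smoothing at $b$** if
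$$
\int h(x;b-\epsilon)\,\mu(d\epsilon)=\tilde h(x;b)\quad\text{for almost every }x.\tag{3}
$$
We call $\mu$ **universal** if this holds for every $b$, and a **noise** if it is a probability measure. SmoothGrad with input noise $\zeta$ is the case $\epsilon=U\zeta$.

A network is **layered** if $U$ feeds only layer $1$, matrices $W_2,\dots,W_L$ connect consecutive hidden layers, and $v$ reads only layer $L$.

### 2.1 The kernel

Define
$$
\nu(t)=\prod_{j}\sigma'(\tilde z_j(t)),\qquad D_j=\sum_iA_{ij}\partial_i,\qquad p_A=\prod_{j}(1-D_j)\,\nu .\tag{4}
$$
The function $p_A$ depends only on the weights between hidden neurons.

**Theorem 1.** *The following holds for every network.*

*(a) Let $Z$ have independent logistic coordinates and $E$ independent standard exponential coordinates. Then $\epsilon=Z-A\,\mathrm{sp}(Z)$ has density $\nu$, and for all $x,b$,*
$$
\mathbb E\,h(x;b-\epsilon)=\mathbb E\,\tilde h(x;b+AE).
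$$

*(b) We have $f*p_A=\tilde f$, and $p_A$ is universal. With $\eta=A^T\xi$,*
$$
\int e^{\mathrm i\xi\cdot t}p_A(t)\,dt=\prod_{j=1}^N\frac{\Gamma(1+\mathrm i\xi_j)\,\Gamma(1+\mathrm i\eta_j-\mathrm i\xi_j)}{\Gamma(1+\mathrm i\eta_j)}.\tag{5}
$$

*(c) Let $i$ be a neuron with $v_i\ne0$ that is connected to the input and feeds no other neuron. On $i$ and its ancestors, every universal $\mu$ has the same marginal, namely the kernel (4) of that subnetwork. A layered network with all weights non-zero has a universal noise if and only if these kernels are non-negative for all $i$ in its last layer.*

The idea is that a relu neuron can be made to behave, in distribution, like a softplus neuron with exponential noise on its output. One shifts its input by $-Z$ and its output by $\mathrm{sp}(Z)$. Identities in distribution, unlike identities in expectation, survive composition. This gives (a). The operators $1-D_j$ then remove the exponential noise.

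Since $f*p_A=\tilde f$, the same kernel serves for Gradient $\times$ Input and Integrated Gradients.

### 2.2 An example

For two neurons in series with weight $a$,
$$
p_A(t)=\sigma'(\tilde z_1)\,\sigma'(\tilde z_2)\,\bigl(1+a\tanh(\tilde z_2/2)\bigr).
$$
Thus a universal noise exists exactly when $|a|\le1$.

The logistic tails are essential. If each relu is instead smoothed by a Gaussian, the corresponding kernel changes sign for every $a\neq0$ (Supplement A.1). The close resemblance of the two densities noted in [1] does not carry over to this question.

## 3 Positivity of the kernel

A signed kernel cannot be sampled as a noise. The next theorem gives conditions for positivity that do not deteriorate with depth.

**Theorem 2.**

*(a) If every row and every column of $A$ has $\ell_1$ norm at most $1/5$, then $p_A>0$.*

*(b) For all $\kappa<1$ and $\rho<\pi$ there is an $n_0$ with the following property. Let $n\ge n_0$, and consider a layered network of any depth with at most $n$ neurons per layer. If every $W_l$ has operator norm at most $\rho/\sqrt n$ and columns of $\ell_1$ norm at most $\kappa$, then $p_A>0$.*

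*(c) If a column of some $W_l$ in a layered network has $\ell_1$ norm greater than one, then $p_A$ takes negative values.*

To first order, $p_A/\nu$ is a product of factors $1+y_j$, where $y_j$ is a back-propagated signal at neuron $j$. Saturating the next layer pushes $y_j$ to minus the $\ell_1$ norm of the outgoing weights. This explains the threshold. The work lies in controlling all mixed derivatives simultaneously. The constant $\pi$ is the distance from the real axis to the poles of $\sigma$.

By (a) and (2), **every network has a layer-wise choice of $\beta$ for which smoothing is an average over a noise**. It suffices to use $\beta=r^l$ at depth $l$ with $r$ small, where depth means the length of the longest incoming path.

For random networks we can locate the largest admissible $r$. A **standard random network** is layered, has width $n$, and has independent weights. The entries of $W_l$ are $\mathcal N(0,2/n)$, as in [17]. Each of $U$ and $v$ has identically distributed centered Gaussian entries.

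**Corollary.** *Consider standard random networks with $L\ge3$ and $\log L=o(n)$. Fix $\kappa>0$ and let*
$$
\frac{\beta_{l+1}}{\beta_l}=\kappa\sqrt{\frac{\pi}{4n}}.
$$
*As $n\to\infty$, the probability that a universal noise exists tends to $1$ if $\kappa<1$ and to $0$ if $\kappa>1$.*

## 4 Consequences for SmoothGrad

If $U$ has rank $N$, as it can with skip connections from a high-dimensional input, every bias noise has the form $U\zeta$. Theorem 2(a) then gives networks of any depth for which $\beta$-smoothing is exactly SmoothGrad with a suitable noise. Without this rank condition, a restriction already appears with one hidden layer.

**Theorem 3.** *Consider $\sum_{i=1}^n v_i\,\mathrm{relu}(w_i\cdot x+b_i)$, where all $v_i\neq0$ and the $w_i$ are non-zero and pairwise non-parallel. Some input noise reproduces smoothing at $b$ if and only if there is a positive semidefinite matrix $\Sigma$ with*
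$$
w_i^T\Sigma w_i=1\quad\text{for all }i.\tag{6}
$$
*One such noise is $\zeta=(\sum_{k\ge1}2E_k/k^2)^{1/2}X$, where $X\sim\mathcal N(0,\Sigma)$ and the standard exponentials $E_k$ are all independent.*

Condition (6) says that the weights lie on a centered, possibly degenerate, ellipsoid. For independent standard Gaussian $w_i$ with $n/d^2\to\alpha$, its probability tends to $1$ if $\alpha<1/4$ and to $0$ if $\alpha>1/4$ [14, 15, 16]. So the equivalence with SmoothGrad holds up to width $d^2/4$, to leading order, and fails beyond it.

Theorem 3 also repairs a step in [1]. The proof there uses independent logistic coordinates and treats their projection on $w/\|w\|$ as logistic. For $w=(1,1)$, this projection has only half the required fourth cumulant. The identity becomes correct with the noise above and $\Sigma=I$.

The Corollary excludes universal noise for a common $\beta$. One might still hope for a noise tailored to the given biases, or for an approximately universal one.

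**Theorem 4.** *Consider a standard random network with $L\ge2$ and a common $\beta$.*

*(a) There are absolute constants $c,C>0$ such that the following holds with probability at least $1-CLe^{-cn}$. For every $b$, every $\mu$ that reproduces smoothing at $b$ has total variation*
$$
\|\mu\|\ \ge\ \exp\bigl(\min(d,n)/7-7\sqrt n\bigr).
$$
*In particular, if $\min(d,n)>49\sqrt n$, no noise on inputs and biases reproduces smoothing.*

*(b) Fix a neuron $i$ in the last layer. As $n,L\to\infty$,*
$$
\inf_{\text{noises }\mu}\ \sup_t\ \bigl|\mu\{\epsilon: z_i(t-\epsilon)>0\}-\sigma(\tilde z_i(t))\bigr|\ \ge\ \tfrac12-o(1)
$$
*in probability.*

For $d\ge n=4096$, the bound in (a) exceeds $e^{137}$. A universal noise would make the quantity in (b) zero. Instead, in the worst case over biases, no noise predicts a smoothed gate asymptotically better than a fair coin.

## 5 Conclusion

At every depth, $\beta$-smoothing is a fixed linear combination of copies of the original network with shifted biases. It is an average over a noise when the rescaled weights are small, and for wide random networks the boundary is sharp. A common $\beta$ at the standard weight scale lies far outside this region.

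Our negative results concern exact equality, or approximation uniformly over the biases. They are compatible with the visual similarity on natural images reported in [1], and quantifying that similarity for trained networks remains open. We have not optimized the constant $1/5$ in Theorem 2(a).

# Supplement

## A Proofs

### A.1 Theorem 1

We prove an identity for one neuron, compose it, remove the exponential noise, and then establish uniqueness.

**Step 1: One neuron.** For fixed $y\in\mathbb R$ and logistic $Z$, we claim that
$$
E=\mathrm{relu}(y-Z)+\mathrm{sp}(Z)-\mathrm{sp}(y)\tag{7}
$$
is standard exponential. This is a relative of the Gumbel-max identity.

Since $e^{-\mathrm{sp}(\pm Z)}=\sigma(\mp Z)$ is uniform, both $\mathrm{sp}(Z)$ and $\mathrm{sp}(-Z)$ are standard exponential. On $\{Z\ge y\}$, $E$ is the overshoot of $\mathrm{sp}(Z)$ above $\mathrm{sp}(y)$. On $\{Z<y\}$, it is the overshoot of $\mathrm{sp}(-Z)$ above $\mathrm{sp}(-y)$. Lack of memory proves the claim. Taking expectations in (7) gives $\mathbb E\,\mathrm{relu}(y-Z)=\mathrm{sp}(y)$.

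**Step 2: Composition.** The map $z\mapsto z-A\,\mathrm{sp}(z)$ is a triangular diffeomorphism with Jacobian one and inverse $\tilde z$. Hence $\epsilon=Z-A\,\mathrm{sp}(Z)$ has density $\nu$.

Put $y=z(t-\epsilon)+Z$ and define $E$ coordinate-wise by (7). Then
$$
y=t+A\bigl(\mathrm{sp}(Z)+\mathrm{relu}(y-Z)\bigr)=t+AE+A\,\mathrm{sp}(y).
$$
The first expression shows that $y_j$ depends only on $Z_1,\dots,Z_{j-1}$. By Step 1, the $E_j$ are independent standard exponentials, and $\mathbb E\,\mathrm{relu}(y_j-Z_j)=\mathbb E\,\mathrm{sp}(y_j)$. The second expression says that $y=\tilde z(t+AE)$. Therefore
$$
(f*\nu)(t)=\mathbb E\,\tilde f(t+AE).\tag{8}
$$
Both networks are Lipschitz and $\nu$ is a density, so we may differentiate under the integrals. This proves (a).

**Step 3: Deconvolution.** By induction over the neurons, all derivatives of positive order of $\tilde z$, $\tilde f$ and $\log\nu$ are bounded. Thus every derivative of $\nu$ is bounded by a multiple of $\nu$. Moreover $\nu\le e^{-\|\tilde z\|_1}$ and $\|t\|\le C_A(1+\|\tilde z(t)\|)$, so $\nu$ decays exponentially. In particular, $p_A$ is integrable with total mass one.

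Apply $\prod_j(1-D_j)$ to (8). The left side becomes $f*p_A$. On the right, $D_j$ acts as $\partial/\partial E_j$. Using
$$
\int_0^\infty(\phi(u)-\phi'(u))e^{-u}\,du=\phi(0)
$$
for each $j$ leaves $\tilde f(t)$. Differentiating $f*p_A=\tilde f$ gives (3) for all $x$ and $b$.

The substitution $u=\sigma(Z)$ shows that $\mathbb E\,e^{sZ-r\,\mathrm{sp}(Z)}=\mathrm B(1+s,1+r-s)$, where $\mathrm B$ is Euler's Beta function. Integration by parts now gives, with $r=A^Ts$,
$$
\int e^{s\cdot t}p_A(t)\,dt=\prod_j(1+r_j)\,\mathrm B(1+s_j,\,1+r_j-s_j).\tag{9}
$$
This holds whenever all arguments of $\mathrm B$ have positive real part, since then $e^{s\cdot t}\nu$ and all its derivatives are integrable. Taking $s=\mathrm i\xi$ proves (5).

Suppose a set $I$ of neurons contains the ancestors of all its members. If $\xi$ is supported on $I$, then so is $\eta$. By (5), the marginal of $p_A$ on $I$ is the kernel of the subnetwork $I$.

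**Step 4: Uniqueness.**

**Lemma 1.** *Suppose every neuron $j<N$ is an ancestor of $N$, and let $H(t)=\mathbf 1(z_N(t)>0)$. If a finite signed measure $m$ satisfies $\partial_u(m*H)=0$ in the sense of distributions for some $u\ne0$, then $m=0$.*

*Proof.* The bijection $z\mapsto z-A\,\mathrm{relu}(z)$ is linear with determinant one on each orthant. Hence, almost everywhere, $H$ is a sum of indicators of $2^{N-1}$ simplicial cones. Each cone is generated by $e_N$ and, for each $j<N$, one of the vectors $e_j-Ae_j$ and $-e_j$. Differentiating the indicator of such a cone once along each generator gives $\delta_0$.

The derivatives along the two vectors for $j$ are $\partial_j-D_j$ and $-\partial_j$. Apply
$$
P=\partial_N\prod_{j<N}\partial_j(\partial_j-D_j)
$$
to one cone. What remains is $\delta_0$, differentiated for each $j$ by $\partial_j$ in the first case and by $D_j-\partial_j$ in the second. Summing over the cones gives
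$$
PH=\prod_{j<N}D_j\,\delta_0.\tag{10}
$$
Consequently $\partial_u\prod_{j<N}D_j\,m=0$. None of these $D_j$ is zero, so the Fourier transform of $m$ vanishes outside finitely many hyperplanes. It is continuous, so $m=0$. ∎

Now let $\mu$ be universal and put $m=\mu-p_A$. By (3) and Fubini's theorem, $m*\partial_uf=0$ almost everywhere for every column $u$ of $U$. For $i$ as in (c), we have $\partial_if=v_iH_i$ with $H_i=\mathbf 1(z_i>0)$. Differentiating in $t_i$ therefore gives $\partial_u(m*H_i)=0$.

The function $H_i$ depends only on the coordinates in the set $I$ formed by $i$ and its ancestors. Since $i$ is connected to the input, some column $u$ is non-zero on $I$. By Lemma 1, the marginal of $m$ on $I$ vanishes. This proves the first assertion of (c) and necessity in the second.

For sufficiency, observe that the kernels in question have the same marginal on the first $L-1$ layers. Sample this marginal, and then sample the last-layer coordinates independently from their conditional laws. Part (b), applied to each term $v_i\,\mathrm{relu}(z_i)$, gives (3). ∎

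**The Gaussian example.** Replace $\mathrm{sp}$ by $\psi=\mathrm{relu}*F'$, where $F$ is the standard normal distribution function. Take two neurons in series with $a\ne0$, and put $y=t_2+a\psi(t_1)$. As in Step 4, a universal $\mu$ must satisfy $\partial_1(\mu*H)=\partial_1F(y)$. Since $P$ contains the factor $\partial_1$, (10) gives $a\,\partial_2\mu=P\,F(y)=a\,\partial_2k$, where
$$
k=F'(y)\bigl[F'(t_1)+a\,y\,F(t_1)(1-F(t_1))\bigr].
$$
The function $k$ is integrable, so $\mu=k$. It is negative when $ay$ is sufficiently negative.

### A.2 Theorem 2 and its Corollary

Steps 1–3 give a general criterion for positivity. Step 4 applies it, Step 5 proves necessity, and Step 6 treats random weights.

**Step 1: A sum over disjoint sets.** Fix $t$. For $c\in\mathbb R^N$, put
$$
z(c)=\tilde z(t+Ac),\qquad \Lambda(c)=\log\nu(t+Ac),\qquad y(c)=-\nabla\Lambda(c).
$$
For a set $B$ of neurons, let $\partial_B=\prod_{j\in B}\partial/\partial c_j$ and $\omega_B=(-1)^{|B|}\partial_B\Lambda(0)$. Let $\Xi(V)$ be the sum of $\prod_B\omega_B$ over all families of pairwise disjoint non-empty subsets of $V$, including the empty family. Expanding the derivatives of $e^\Lambda$ gives
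$$
p_A(t)=\nu(t)\,\Xi(\{1,\dots,N\}).
$$

Choose numbers $\lambda_j>0$ and write $\lambda^B=\prod_{j\in B}\lambda_j$. We claim that $p_A(t)>0$ provided that, for all $j$,
$$
1-|y_j(0)|-\sum_{B\ni j,\ |B|\ge2}|\omega_B|\,\lambda^{B\setminus j}\ \ge\ 1/\lambda_j.\tag{11}
$$
We show by induction on $|V|$ that $\Xi(V)\ge\Xi(V\setminus j)/\lambda_j>0$ for $j\in V$. Sorting families by the set containing $j$ gives
$$
\Xi(V)=(1+y_j(0))\,\Xi(V\setminus j)+\sum_{j\in B\subseteq V,\ |B|\ge2}\omega_B\,\Xi(V\setminus B).
$$
The induction hypothesis gives $0<\Xi(V\setminus B)\le\lambda^{B\setminus j}\,\Xi(V\setminus j)$. Then (11) completes the step.

**Step 2: A norm for the derivatives.** Identify a smooth function of $c$ with its Taylor expansion at $0$ in the algebra $\mathcal A=\mathbb R[c]/(c_1^2,\dots,c_N^2)$. Write $F^\circ=F-F(0)$. The norm
$$
|F|_\lambda=\sum_B|\partial_BF(0)|\,\lambda^B
$$
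is submultiplicative, and the sum in (11) is at most $|y_j^\circ|_\lambda$.

For a vector $F$ with entries in $\mathcal A$, define
$$
\|F\|_*=\inf\sum_r\|M_r\|_{\rm op}\Bigl(\sum_\alpha|G_{r,\alpha}|_\lambda^2\Bigr)^{1/2}.
$$
The infimum runs over finite decompositions $F=\sum_rM_rG_r$, with real matrices $M_r$ and vectors $G_r$ over $\mathcal A$ of any length. This quantity is subadditive and satisfies
$$
|F_j|_\lambda\le\|F\|_*,\qquad \|MF\|_*\le\|M\|_{\rm op}\|F\|_*,\qquad \|F\odot F'\|_*\le\|F\|_*\|F'\|_*,\tag{12}
$$
where $\odot$ is the entrywise product. The first inequality is Cauchy–Schwarz, and the second is immediate. For the third, note that $(MG)\odot(M'G')=K(G\otimes G')$, where $K$ is obtained from $M\otimes M'$ by deleting rows.

Fourier inversion gives, for $k\ge1$,
$$
\|\sigma^{(k)}\|_\infty\le\int_0^\infty\frac{\tau^k\,d\tau}{\sinh\pi\tau}=\frac{2\,k!}{\pi^{k+1}}\sum_{j\ge0}(2j+1)^{-k-1}\le\frac{k!}{4\pi^{k-1}}.
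$$
Fix $0<R<\pi$ and put $m=\dfrac{R}{4(1-R/\pi)}$. Taylor expansion and (12) show that
$$
\|F^\circ\|_*\le R\quad\Longrightarrow\quad\|\sigma(F)^\circ\|_*\le m,\qquad\|\mathrm{sp}(F)^\circ\|_*\le R(1+m).\tag{13}
$$

**Step 3: Forward and backward passes.** Split the neurons into consecutive groups with no connections inside a group. Superscripts denote restriction to a group, and $A^{lk}$ are the corresponding blocks of $A$. Suppose that, for all groups,
$$
\sum_k\|A^{lk}\|_{\rm op}\le w,\qquad\sum_l\|A^{lk}\|_{\rm op}\le w,\qquad\|\lambda^l\|_2\le\ell.
$$
Since $-(\log\sigma')'=2\sigma-1$, the forward and backward equations are
$$
z=t+A(c+\mathrm{sp}(z)),\qquad y=A^T\bigl(2\sigma(z)-1+\sigma(z)\odot y\bigr).\tag{14}
$$
Assume that $\|y(0)\|_\infty\le1$ and
$$
w\bigl(\ell+R(1+m)\bigr)\le R.\tag{15}
$$
We have $\|c^l\|_*\le\ell$. Forward induction using (13)–(15) gives $\|(z^l)^\circ\|_*\le R$ for every group.

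The non-constant part of the bracket in the backward equation is
$$
(2+y(0))\odot\sigma(z)^\circ+\sigma(z(0))\odot y^\circ+\sigma(z)^\circ\odot y^\circ.
$$
On group $l$, its norm is at most $3m+(1+m)\|(y^l)^\circ\|_*$. Condition (15) implies $w(1+m)<1$, so backward induction gives
$$
\|(y^l)^\circ\|_*\le\theta:=\frac{3wm}{1-w(1+m)}.
$$
By Steps 1 and 2, $p_A(t)>0$ follows from (15) and
$$
1-|y_j(0)|-\theta\ge1/\lambda_j\quad\text{for all }j.\tag{16}
$$

**Step 4: Parts (a) and (b).** For (a), let each neuron be its own group, so that $w=1/5$. By (14), $\|y(0)\|_\infty\le(1+\|y(0)\|_\infty)/5$, and hence $\|y(0)\|_\infty\le1/4$. Take $R=1/2$ and $\lambda_j=\ell=5/3$. Then $m<0.15$ and $\theta<0.12$. The left side of (15) is below $0.45$, and that of (16) is above $0.63$. Both conditions hold.

For (b), let the groups be the layers, with $w=\rho/\sqrt n\le1/2$. By (14),
$$
\|y^l(0)\|_2\le w\bigl(\sqrt n+\|y^{l+1}(0)\|_2\bigr),
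$$
so $\|y^l(0)\|_2\le2\pi$ for all $l$. Each column has $\ell_1$ norm at most $\kappa$ and Euclidean norm at most $w$. Thus (14) also gives $|y_j(0)|\le\kappa+2\pi w$.

Fix $\delta>0$ and $R$ such that $3\delta\le1-\kappa$ and $\rho/(1-\delta)<R<\pi$. For large $n$ we have $|y_j(0)|\le1-2\delta$. Choose
$$
\lambda_j=\frac1{1-\delta-|y_j(0)|}\le\frac1{1-\delta}+\frac{|y_j(0)|}{\delta^2}.
$$
We may then take $\ell=\sqrt n/(1-\delta)+2\pi/\delta^2$. As $n\to\infty$, the left side of (15) tends to $\rho/(1-\delta)<R$, and $\theta\to0$. Condition (16) reads $\theta\le\delta$. Both conditions therefore hold for $n\ge n_0(\kappa,\rho)$, uniformly in $t$ and in the depth.

**Step 5: Part (c).** Let neuron $j$ of layer $l$ have outgoing $\ell_1$ norm $\kappa>1$. Define $s$ backwards through the layers, writing $r=A^Ts$:

- $s=0$ after layer $l+1$;
- $s_i=-\operatorname{sign}A_{ij}$ on layer $l+1$;
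- $s_k=r_k/2$ on layers $l,l-1,\dots,1$.

Then $r$ vanishes from layer $l+1$ on, and $r_j=-\kappa$. Put $\alpha=1/\max_k(-r_k)<1$, and evaluate (9) at $\alpha s$. Every argument of $\mathrm B$ is at least $\min(1-\alpha,1/2)$, while one factor $1+\alpha r_k$ is zero. Hence $\int e^{\alpha s\cdot t}p_A(t)\,dt=0$, which is impossible for a probability density.

**Step 6: The Corollary.** After the rescaling (2), the entries of $W_l$ have standard deviation $\kappa\sqrt{\pi/2}/n$.

We use two standard Gaussian concentration bounds. An $n\times n$ standard Gaussian matrix has operator norm above $(2+\delta)\sqrt n$ with probability at most $e^{-\delta^2n/2}$. The $\ell_1$ norm of a given column differs from $n\sqrt{2/\pi}$ by more than $\delta n$ with probability at most $2e^{-\delta^2n/2}$.

Since $\log L=o(n)$, a union bound applies. With probability tending to one, all columns have $\ell_1$ norm $\kappa+o(1)$, and all operator norms are at most $(\kappa\sqrt{2\pi}+o(1))/\sqrt n$.

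If $\kappa<1$, part (b) applies because $\sqrt{2\pi}<\pi$. If $\kappa>1$, the kernel of the first two layers takes negative values by part (c). Since $L\ge3$, Theorem 1(c) shows that this kernel is a marginal of every universal $\mu$. ∎

### A.3 Theorem 3

**Step 1: Freezing neurons.** The following lemma extracts information from (3) at a single $b$.

**Lemma 2.** *Fix $x_0\in\mathbb R^d$ and let $z^0=z(Ux_0)$. Form the frozen network by replacing the non-linearity of neuron $j$ with the identity if $z_j^0>0$, and with zero if $z^0_j<0$. If $\mu$ reproduces smoothing at $b$, it also does so for the frozen network, in which only the neurons with $z_j^0=0$ are smoothed.*

*Proof.* Evaluate the network at $kx_0+x$, with $x$ and the biases fixed, and let the integer $k$ tend to infinity. By induction over the neurons, $z-kz^0$ eventually equals the pre-activation of the frozen relu network at $x$. Likewise, $\tilde z-kz^0$ converges to that of the frozen softplus network. Thus all gates converge to their frozen counterparts.

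By (1), explanations are polynomials in the gates and hence uniformly bounded. For almost every $x$, (3) holds at all the points $kx_0+x$. Dominated convergence finishes the proof. ∎

**Step 2: Necessity.** Choose $x_0$ orthogonal to $w_i$ and to no other weight vector. Lemma 2 gives
$$
\mathbb P(w_i\cdot\zeta<w_i\cdot x+b_i)=\sigma(w_i\cdot x+b_i)
$$
for almost every $x$. So each $w_i\cdot\zeta$ is logistic and has second moment $\pi^2/3$. The projection $\zeta'$ of $\zeta$ on the span of the $w_i$ therefore has finite second moments, and $\Sigma=3\pi^{-2}\,\mathbb E\,\zeta'\zeta'^T$ satisfies (6).

**Step 3: Sufficiency.** For the stated noise, (6) gives
$$
\mathbb E\,e^{\mathrm i\tau w_i\cdot\zeta}=\prod_{k\ge1}(1+\tau^2/k^2)^{-1}=\frac{\pi\tau}{\sinh\pi\tau}.
$$
Each $w_i\cdot\zeta$ is thus logistic, and (3) holds term by term. ∎

### A.4 Theorem 4

Steps 1–3 prove (a), and Step 4 proves (b).

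Since $\|\mu\|\ge1$, we may assume in (a) that $\min(d,n)>49\sqrt n$. Then $m=\lfloor\min(d,n)/2\rfloor\ge1200$. Let $w_1,\dots,w_n$ be the first-layer weight vectors, let $J=\{1,\dots,m\}$, and write $W=W_2$.

**Step 1: A direction at which many neurons vanish.** Choose a plane $\Pi$ orthogonal to $w_1,\dots,w_m$, as a function of these vectors. The projections on $\Pi$ of the other $n-m\ge n/2$ weight vectors are independent planar Gaussians. They lie in a common half-plane with probability $(n-m)2^{1-n+m}$. Outside this event, every non-zero $x\in\Pi$ activates some first-layer neuron. Condition on such a first layer.

For a neuron $i$ of layer two, put $\phi_i(x)=\sum_kW_{ik}\,\mathrm{relu}(w_k\cdot x)$. Call $i$ *good* if:

1. $|W_{ij}|\ge n^{-1/2}$ for at least $0.4m$ indices $j\in J$;
2. $\phi_i$ takes both signs on $\Pi$.

Each inequality in condition 1 has probability above $0.47$. By Chebyshev's inequality, condition 1 has probability at least $1/2$. For fixed non-zero $x\in\Pi$, the values $\phi_i(x)$ and $\phi_i(-x)$ are independent non-degenerate centered Gaussians. So condition 2 also has probability at least $1/2$. The two conditions involve different entries, and the rows of $W$ are independent. A good neuron therefore exists except with probability $(3/4)^n$.

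For a good $i$, choose a unit vector $x_0\in\Pi$ with $\phi_i(x_0)=0$, as a function of the first layer and row $i$. There are finitely many rays in $\Pi$ on which a first-layer neuron outside $J$ vanishes. Almost surely, $\phi_i$ is non-zero on all of them. Thus $x_0$ lies strictly between two such rays. In that sector, $\phi_i(x)=u\cdot x$ with
$$
u=\sum_{k:\,w_k\cdot x_0>0}W_{ik}w_k,
$$
and $u$ is not orthogonal to $\Pi$. It follows that $w_1,\dots,w_m,u$ are linearly independent.

The other weights are independent of $x_0$. Expose them layer by layer. Except with probability $L2^{1-n}$, every layer of the bias-free network has an active neuron at $x_0$, and no neuron outside $J\cup\{i\}$ has pre-activation zero. We take a union bound over $i$.

In the frozen network, the coefficient $\alpha$ of neuron $i$ in the output is $v_i$ if $L=2$, and $v^TQ_LW_L\cdots Q_3W_3e_i$ otherwise. For each of the finitely many choices of non-zero gate matrices $Q_l$, this is a non-zero polynomial in the weights. Hence $\alpha\ne0$ almost surely. The exceptional events have total probability at most $CLe^{-cn}$ and do not involve $b$.

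**Step 2: Identifying the perturbation.** Put $a_j=W_{ij}$. Up to an affine function of $x$ whose gradient does not depend on the biases, the frozen network is
$$
\sum_{j\in J}\alpha_j\,\mathrm{relu}(t_j)+\alpha\,\mathrm{relu}\Bigl(t_*+\sum_{j\in J}a_j\,\mathrm{relu}(t_j)\Bigr).
$$
Here $t_j=w_j\cdot x+b_j$ and $t_*=u\cdot x+b_*$, with $b_*$ linear in $b$. The induced perturbation of $(t_J,t_*)$ is described by a linear image $\mu'$ of $\mu$, so $\|\mu'\|\le\|\mu\|$.

Apply Lemma 2, cancel the affine part, and compare the coefficients of $u$. Since $x\mapsto(t_J,t_*)$ is onto, we obtain, almost everywhere on $\mathbb R^{m+1}$,
$$
\mu'*H=\sigma(\tilde z_*),\qquad\tilde z_*=t_*+\sum_ja_j\,\mathrm{sp}(t_j),
$$
where $H$ is the gate of neuron $i$. By Theorem 1(b), the kernel of this network of $m+1$ neurons solves the same equation. By Lemma 1, it equals $\mu'$.

**Step 3: Total variation.** By (4), this kernel is
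$$
q(\tilde z_*)\prod_{j\in J}\sigma'(t_j),\qquad q=\prod_{j\in J}(1-a_j\partial)\,\sigma'.
$$
Consequently, for every $\tau>0$,
$$
\|\mu'\|=\|q\|_{L^1}\ge|\hat q(\tau)|=\frac{\pi\tau}{\sinh\pi\tau}\prod_{j\in J}(1+a_j^2\tau^2)^{1/2}.
$$
Take $\tau=2\sqrt n$. Condition 1 and the inequality $\sinh y\le ye^y$ give
$$
\|\mu\|\ge5^{0.2m}e^{-2\pi\sqrt n}\ge\exp\bigl(\min(d,n)/7-7\sqrt n\bigr).
$$

**Step 4: Approximation.** Let $L\ge3$, fix a noise $\mu$, and let $\delta$ be the supremum in (b). Now let $a$ be row $i$ of $W_L\cdots W_2$. For $s\in\mathbb R^n$ and $y\in\mathbb R$, choose
$$
t^1=s,\qquad t^2=k\mathbf 1,\qquad t^l=k\mathbf 1-kW_l\mathbf 1\quad(2<l<L),
$$
$$
t^L=(y-a\cdot\mathrm{sp}(s))\mathbf 1-kW_L\mathbf 1.
$$
As $k\to\infty$, all neurons in layers $2,\dots,L-1$ become linear, and $\tilde z_i\to y$. For each fixed $\epsilon$, eventually $z_i(t-\epsilon)=y-X_s$, where
$$
X_s=\epsilon'-\sum_ja_j\bigl(\mathrm{relu}(s_j-\epsilon^1_j)-\mathrm{sp}(s_j)\bigr)
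$$
and $\epsilon'$ is a linear function of $\epsilon$ alone. Hence $|\mathbb P(X_s<y)-\sigma(y)|\le\delta$ for all $s,y$. For $r\ge1$, this implies
$$
\mathbb P(|X_s|\le r)\ge1-2\sigma(-r)-2\delta.\tag{17}
$$

Choose the $s_j$ independently and uniformly from $\{-2,0,2\}$, and condition on $\epsilon$. Two of the three values of $\mathrm{relu}(s_j-\epsilon_j^1)-\mathrm{sp}(s_j)$ differ by $\log2-\mathrm{sp}(-2)>1/2$. They are the values at $-2$ and $0$ if $\epsilon^1_j\ge0$, and at $0$ and $2$ otherwise.

Write $\mathcal Q(Y;\lambda)=\sup_x\mathbb P(x\le Y\le x+\lambda)$. The Kolmogorov–Rogozin inequality [18] states that, for independent $Y_j$ and $0<\lambda_j\le\lambda$,
$$
\mathcal Q\Bigl(\sum_jY_j;\lambda\Bigr)\le C\lambda\Bigl(\sum_j\lambda_j^2\,\bigl(1-\mathcal Q(Y_j;\lambda_j)\bigr)\Bigr)^{-1/2}.
$$
Apply it to the summands of $X_s$ with $\lambda=2r$ and $\lambda_j=\min(|a_j|/2,1)$, for which $\mathcal Q(Y_j;\lambda_j)\le2/3$. Averaging over $\epsilon$ and comparing with (17) gives
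$$
\delta\ge\tfrac12-\sigma(-r)-C'r\Bigl(\sum_j\lambda_j^2\Bigr)^{-1/2}.
$$
The right side does not depend on $\mu$.

Let $K$ be the squared norm of row $i$ of $W_L\cdots W_3$. It is distributed as a product of $L-2$ independent copies of $2\chi_n^2/n$. Hence $\mathbb E K^{-1}=(n/(2n-4))^{L-2}\to0$, and $K\to\infty$ in probability.

Given $K$, the $a_j$ are independent $\mathcal N(0,2K/n)$. So $\sum_j\lambda_j^2$ is a sum of independent variables in $[0,1]$ with total mean at least $c\min(K,n)$. It tends to infinity in probability by Chebyshev's inequality. Letting first $n,L\to\infty$ and then $r\to\infty$ proves (b). ∎
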